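\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title[Distance from the least squares estimator to the nearest statistic]
{The Distance from the Least Squares Estimator of Fractional Ornstein-Uhlenbeck Processes to the Nearest Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When $H\neq\frac12$, the least squares estimator of the drift $\theta$ of a fractional Ornstein-Uhlenbeck process cannot be evaluated without knowing $\theta$. We determine how well it can be approximated by a function of the path observed on $[0,T]$. The smallest possible error is asymptotically normal with standard deviation $|2H-1|\sqrt{2\theta/T}$. Its Berry-Ess\'een rate is exactly $T^{-1/2}$ for $H\le\frac78$ and $T^{4H-4}$ for $H>\frac78$. As a consequence, the least squares estimator is asymptotically equivalent to a genuine estimator if and only if $H=\frac12$ or $H\ge\frac34$. We also find the smallest error for nonlinear dissipative drifts.
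\end{abstract}
\maketitle

\section{Introduction}
Many drift estimators for equations driven by a fractional Brownian motion (fBm) are written in terms of Skorohod integrals. The basic model is the fractional Ornstein-Uhlenbeck (fOU) process
\begin{equation}\label{fOU}
\dif X_t=-\theta X_t\,\dif t+\dif B_t,\qquad X_0=0,\quad 0\le t\le T,
\end{equation}
where $B$ is an fBm with known Hurst index $H\in(0,1)$ and $\theta>0$ is unknown. We write $P_\theta$ for the law of $X$. A \emph{statistic} is a real Borel function of $(X_t)_{t\le T}$. It may depend on $T$ and $H$, but not on $\theta$.

The maximum likelihood estimator (MLE) $\check\theta_T$ of \cite{KLB,TV} is a statistic. Hu and Nualart \cite{HN} introduced the least squares (LS) estimator
\begin{equation}\label{LS}
\hat\theta_T=-\frac{\int_0^TX_t\,\delta X_t}{\int_0^TX_t^2\,\dif t}
=\theta-\frac{\int_0^TX_t\,\delta B_t}{\int_0^TX_t^2\,\dif t},
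\end{equation}
with a Skorohod integral in the numerator. By \cite{HN,HNZ}, $r_T(\hat\theta_T-\theta)$ converges in law, where
\begin{equation}\label{rates}
r_T=\sqrt T\quad(H<\tfrac34),\qquad r_T=\sqrt{T/\log T}\quad(H=\tfrac34),\qquad r_T=T^{2-2H}\quad(H>\tfrac34).
\end{equation}
The limit is a nondegenerate normal law for $H\le\frac34$ and a scaled Rosenblatt law otherwise, so it has no atoms. Berry-Ess\'een bounds were obtained by Chen, Kuang and Li \cite{CKL} for $H\in[\frac12,\frac34]$, and in \cite{CK} for $H<\frac12$.

The authors of \cite{CKL} stress that such results are limited by a question of measurability. Indeed, $\hat\theta_T=\Psi_T(\theta)$ holds $P_\theta$-almost surely, where
\begin{equation}\label{PsiOU}
\Psi_T(\vartheta)=\frac{H\int_0^Tu^{2H-1}e^{-\vartheta u}\big(1+\vartheta(T-u)\big)\dif u-\frac12X_T^2}{\int_0^TX_t^2\,\dif t},\qquad\vartheta\in\R,
\end{equation}
and $\Psi_T$ is strictly monotone unless $H=\frac12$. Given the path, knowing $\hat\theta_T$ is the same as knowing $\theta$.

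Two substitutes are in use. One is the moment estimator of \cite{HN},
\[
\tilde\theta_T=\Big(\frac1{H\Gamma(2H)T}\int_0^TX_t^2\,\dif t\Big)^{-\frac1{2H}},
\]
whose law is expanded in \cite{TY}. The other is a fixed point of $\Psi_T$. This method was developed for independent copies of a fractional diffusion by Marie \cite{Ma} and by Amorino, Coutin and Marie \cite{ACM}, and for particle systems in \cite{ANS}. These works are the closest to ours. They construct computable approximations of the LS estimator and bound their distance to $\theta$.

We ask instead how close \emph{any} statistic can come to $\hat\theta_T$ itself. We know of no earlier lower bound for this distance. The statistic $\Psi_T(\theta_0)$ is exact when $\theta=\theta_0$, so the question has to be posed for a range of parameters. Fix $0<a<b$ and put
\[
\pi_T(S,x)=\frac1{b-a}\int_a^bP_\theta\big(\sqrt T\,|S-\hat\theta_T|\le x\big)\,\dif\theta,\qquad x\ge0.
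\]
Let $Z$ be a standard normal variable, with distribution function $\Phi$ and density $\phi$, and let $G(z)=P(|Z|\le z)$. The best statistic turns out to be
\[
\theta_T^*=\Psi_T(\check\theta_T),
\]
which depends on none of $a,b,x$.

\begin{thm}\label{main}
Let $H\in(0,1)$, $H\ne\frac12$, and put $s(\theta)=|2H-1|\sqrt{2\theta}$.

\noindent{\rm(i)} There is a constant $C_{a,b,H}$ such that for all $T\ge1$, all $x\ge0$ and every statistic $S$,
\begin{equation}\label{lower}
\pi_T(S,x)\le\min\Big\{\pi_T(\theta_T^*,x),\ \frac1{b-a}\int_a^bG\Big(\frac x{s(\theta)}\Big)\dif\theta\Big\}+\frac{C_{a,b,H}}{\sqrt T}.
\end{equation}

\noindent{\rm(ii)} Put
\[
D_T=\frac{\sqrt T\,(\theta_T^*-\hat\theta_T)}{(1-2H)\sqrt{2\theta}},\qquad
\beta=\begin{cases}\frac12,&H\le\frac78,\\ 4-4H,&H>\frac78,\end{cases}\qquad
\gamma_H=\begin{cases}0,&H\le\frac34,\\ \frac{2H-1}{(4H-3)\Gamma(2H)^2},&H>\frac34.\end{cases}
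\]
As $T\to\infty$, uniformly in $z\in\R$ and $\theta\in[a,b]$,
\begin{equation}\label{edge}
P_\theta(D_T\le z)=\Phi(z)-\phi(z)\Big[\frac{1+(1+2H)z^2}{\sqrt{2\theta T}}+\frac{\gamma_Hz^3}{(\theta T)^{4-4H}}\Big]+o(T^{-\beta}).
\end{equation}
In particular, $T^\beta\sup_z|P_\theta(D_T\le z)-\Phi(z)|$ has a finite positive limit.
\end{thm}

Thus the part of $\hat\theta_T$ that cannot be observed is asymptotically normal and of order $T^{-1/2}$, even when $\hat\theta_T$ has a Rosenblatt limit. The threshold $\frac78$ does not come from our choice of statistic. Beyond it, the cubic term in \eqref{edge} lowers $\pi_T(\theta_T^*,x)$ by an amount of order $T^{4H-4}$ for each $x>0$, and by \eqref{lower} no statistic can make up this loss.

Say that a family of statistics $(S_T)$ \emph{reproduces $\hat\theta_T$ at $\theta$} if $(S_T-\hat\theta_T)/(\hat\theta_T-\theta)\to0$ in $P_\theta$-probability.

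\begin{cor}\label{cor}
If $H=\frac12$ or $H\ge\frac34$, then $(\theta_T^*)$ reproduces $\hat\theta_T$ at every $\theta>0$. For any other $H$ and any family of statistics, the set of $\theta$ at which the family reproduces $\hat\theta_T$ has Lebesgue measure zero.
\end{cor}

The two known substitutes do not reproduce $\hat\theta_T$ for any $H\ne\frac12$. By \eqref{PsiOU}, we have $\Psi_T(\vartheta)=\vartheta^{1-2H}\tilde\theta_T^{2H}+O_P(1/T)$ locally uniformly in $\vartheta>0$. Hence a consistent fixed point of $\Psi_T$ equals $\tilde\theta_T+O_P(1/T)$, and
\[
\frac{\tilde\theta_T-\hat\theta_T}{\hat\theta_T-\theta}\to\frac{1-2H}{2H}\quad\text{in probability}.
\]
For $H>\frac34$ both substitutes therefore miss $\hat\theta_T$ by an amount of order $T^{2H-2}$, which $\theta_T^*$ reduces to the optimal $T^{-1/2}$. The optimality of $\theta_T^*$ concerns the approximation of $\hat\theta_T$; we do not propose it as a rival to the MLE for estimating $\theta$.

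The obstruction is not special to linear equations. Let $f\in C^2(\R)$ be known, with $f''$ bounded and $0<c_1\le f'\le c_2$. Consider the model and the LS estimator (see \cite{HNZ2})
\begin{equation}\label{nonlin}
\dif X_t=-\theta f(X_t)\,\dif t+\dif B_t,\quad X_0=0,\qquad
\hat\theta_T=\theta-\frac{\int_0^Tf(X_t)\,\delta B_t}{\int_0^Tf(X_t)^2\,\dif t}.
\end{equation}
Again $\hat\theta_T=\Psi_T(\theta)$, with $\Psi_T$ given by \eqref{Psi} below, and we define $\theta_T^*$ and $\pi_T$ as before. Let $\bar X$ be the stationary solution. Put $\bar\Lambda_r=\int_{-r}^0f'(\bar X_t)\dif t$, and define $\mu_\theta$ by $\E[f(\bar X_0)f(\bar X_t)]=\int e^{i\lambda t}\mu_\theta(\dif\lambda)$.

\begin{thm}\label{second}
In the model \eqref{nonlin}, let $H\in(0,1)$, $H\ne\frac12$. The numbers
\begin{align*}
\mathcal I(\theta)&=\frac1{\Gamma(2H+1)\sin\pi H}\int_\R|\lambda|^{2H-1}\mu_\theta(\dif\lambda),\\
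s_f(\theta)&=\frac{H|2H-1|}{\sqrt{\mathcal I(\theta)}\;\E[f(\bar X_0)^2]}\,
\E\Big[f'(\bar X_0)\int_0^\infty r^{2H-2}\bar\Lambda_re^{-\theta\bar\Lambda_r}\dif r\Big]
\end{align*}
are finite and positive. For every $\theta>0$, $\sqrt T(\theta_T^*-\hat\theta_T)$ converges in law to $s_f(\theta)Z$. For every $x\ge0$,
\[
\lim_{T\to\infty}\sup_S\pi_T(S,x)=\lim_{T\to\infty}\pi_T(\theta_T^*,x)=\frac1{b-a}\int_a^bG\Big(\frac x{s_f(\theta)}\Big)\dif\theta,
\]
where the supremum is over all statistics.
\end{thm}

The lower bounds adapt the Bayesian argument behind the H\'ajek-Le Cam theorem \cite[Chapters 8 and 10]{vdV} to a target which depends on the path as well as on the parameter. The likelihood is exactly Gaussian in $\theta$ and $\Psi_T$ is monotone, so the argument works at finite $T$. Section~\ref{s2} collects the tools. Theorem~\ref{main} and Corollary~\ref{cor} are proved in Section~\ref{s3}, and Theorem~\ref{second} in Section~\ref{s4}.

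\section{Preliminary}\label{s2}
In this section we work with \eqref{nonlin}, which contains \eqref{fOU}. We write $\nu=H-\frac12$, $\norm{\cdot}_2$ for the norm of $L^2(\Omega)$, and
\[
F(x)=\int_0^xf(y)\dif y,\qquad A_T=\int_0^Tf(X_t)^2\dif t,\qquad\Lambda_{s,t}=\int_s^tf'(X_r)\dif r.
\]

Let $R(t,s)=\E[B_tB_s]$. The Skorohod integral $\int_0^Tu_t\,\delta B_t$ is the square integrable functional of $(B_t)_{t\le T}$ such that
\begin{equation}\label{dual}
\E\Big[\chi\int_0^Tu_t\,\delta B_t\Big]=\sum_{i=1}^n\int_0^T\E[u_t\,\partial_i\chi]\,\partial_tR(t,t_i)\,\dif t
\end{equation}
for all $\chi=\chi(B_{t_1},\dots,B_{t_n})$ with $\chi\in C_b^\infty(\R^n)$ and $t_i\le T$. This is the divergence operator of \cite{Nu}, in the extended sense that is needed for small $H$ (cf.\ \cite{CN}). The next formula appears in \cite{HN,HNZ} for linear $f$, and in \cite{ACM} for $H>\frac13$ under other assumptions on $f$. We give a proof that covers every $H$.

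\begin{lem}\label{conv}
We have $\int_0^Tf(X_t)\,\delta B_t=F(X_T)+\theta A_T-\tau_T(\theta)$, where
\[
\tau_T(\vartheta)=H\int_0^Tf'(X_t)\Big[t^{2H-1}+(2H-1)\int_0^t(t-s)^{2H-2}\big(e^{-\vartheta\Lambda_{s,t}}-1\big)\dif s\Big]\dif t.
\]
\end{lem}
\begin{proof}
For $0<h\le1$ let $\dot B^h_t=(B_{t+h}-B_t)/h$. Its covariance function is
\[
\rho_h(u)=\frac{|u+h|^{2H}+|u-h|^{2H}-2|u|^{2H}}{2h^2}.
\]
By scaling and Taylor's formula, $|\rho_h(u)|\le Cu^{2H-2}$ and $|\int_0^u\rho_h|\le Cu^{2H-1}$ for $u>0$. Moreover $\rho_h(u)\to H(2H-1)u^{2H-2}$ and $\int_0^u\rho_h\to Hu^{2H-1}$ as $h\to0$.

Let $X^h$ solve $\dot X^h=-\theta f(X^h)+\dot B^h$ with $X_0^h=0$, and define $\Lambda^h$ from $X^h$. By Gronwall's lemma, $X^h\to X$ uniformly on $[0,T]$ and $|X^h_t|\le C_T(1+\sup_{[0,T+1]}|B|)$. The derivative of $X_t^h$ with respect to the path $\dot B^h$, in a direction $k$, is $\int_0^te^{-\theta\Lambda^h_{s,t}}k_s\dif s$. Gaussian integration by parts gives
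\[
\E[\chi f(X_t^h)\dot B_t^h]=\sum_i\E[f(X_t^h)\partial_i\chi]\,\E[\dot B_t^hB_{t_i}]
+\E\Big[\chi f'(X_t^h)\int_0^te^{-\theta\Lambda^h_{s,t}}\rho_h(t-s)\dif s\Big].
\]
Integrate over $t\in[0,T]$ and let $h\to0$. By the chain rule, the left side tends to $\E[\chi(F(X_T)+\theta A_T)]$. Since $\E[\dot B_t^hB_{t_i}]\to\partial_tR(t,t_i)$ in $L^1[0,T]$, the sum tends to the right side of \eqref{dual} with $u=f(X)$. In the last term write the exponential as $1+(e^{-\theta\Lambda^h_{s,t}}-1)$, where the bracket is bounded by $\theta c_2(t-s)$. By dominated convergence this term tends to $\E[\chi\tau_T(\theta)]$.
\end{proof}

Hence $\hat\theta_T=\Psi_T(\theta)$, where
\begin{equation}\label{Psi}
\Psi_T(\vartheta)=\frac{\tau_T(\vartheta)-F(X_T)}{A_T}.
\end{equation}
For $f(x)=x$, an integration by parts turns this into \eqref{PsiOU}. Differentiating,
\begin{equation}\label{gT}
\Psi_T'(\vartheta)=(1-2H)\frac{g_T(\vartheta)}{A_T},\qquad
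g_T(\vartheta)=H\int_0^Tf'(X_t)\int_0^t(t-s)^{2H-2}\Lambda_{s,t}e^{-\vartheta\Lambda_{s,t}}\dif s\,\dif t.
\end{equation}
Since $c_1(t-s)\le\Lambda_{s,t}\le c_2(t-s)$, there are deterministic constants $c,C>0$ with
\begin{equation}\label{gbound}
cT\le g_T(\vartheta)\le CT,\qquad|g_T'(\vartheta)|\le CT\qquad(T\ge1,\ a\le\vartheta\le b).
\end{equation}

Next we recall the likelihood. Let $P_0$ be the law of the fBm. Under $P_0$ one has $X_t=\int_0^tK(t,s)\dif Y_s$, where $K$ is the Molchan-Golosov kernel and $Y$ is a Brownian motion generating the same filtration as $X$ \cite[Section 5.1]{Nu}. The integral operator $K$ is injective on $L^2[0,T]$, and
\begin{equation}\label{Kinv}
\Big(K^{-1}\int_0^\cdot u_s\dif s\Big)(t)=d_H^{-1}\,t^\nu D_{0+}^\nu[s^{-\nu}u_s](t),\qquad d_H^2=\Gamma(2H+1)\sin\pi H.
\end{equation}
Here $D^\nu_{0+}$ is the Riemann-Liouville derivative if $\nu>0$, and the integral of order $-\nu$ if $\nu<0$. Let $q_t$ denote \eqref{Kinv} for $u=f(X)$, and put $J_T=\int_0^Tq_t^2\dif t$. Then $0<J_T<\infty$ almost surely. By the fractional Girsanov theorem (see \cite{TV}, and also \cite{LNT,Ch}), the laws $P_\theta$ on $C[0,T]$ are equivalent to $P_0$, and
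\begin{equation}\label{lik}
\frac{\dif P_\theta}{\dif P_0}=\exp\Big(-\theta\int_0^Tq_t\dif Y_t-\frac{\theta^2}2J_T\Big).
\end{equation}
Under $P_\theta$, the process $W=Y+\theta\int_0^\cdot q_t\dif t$ is a Brownian motion and $B_t=\int_0^tK(t,s)\dif W_s$. The MLE is
\begin{equation}\label{MLE}
\check\theta_T=-\frac1{J_T}\int_0^Tq_t\dif Y_t=\theta-\frac{N_T}{J_T},\qquad N_T=\int_0^Tq_t\dif W_t.
\end{equation}

Finally, let $V$ belong to the second Wiener chaos of $W$, and let $M_V$ be the integral operator given by its symmetric kernel. Then $V=\sum_j\lambda_j(Z_j^2-1)$, where the $\lambda_j$ are the eigenvalues of $M_V$ and the $Z_j$ are independent standard normals. We have $\E V^2=2\tr M_V^2$, $\E V^3=8\tr M_V^3$ and $P(|V|>y\norm V_2)\le Ce^{-cy}$; see \cite[Chapter 2]{NP}. We need a classical Edgeworth expansion in the following uniform form.

\begin{lem}\label{chaos}
There is an absolute constant $C$ such that, if $\E V^2=1$,
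\[
\sup_{y\in\R}\Big|P(V\le y)-\Phi(y)+\frac{\E V^3}6(y^2-1)\phi(y)\Big|\le C\tr M_V^4.
\]
\end{lem}
\begin{proof}
Put $\varrho=\sum\lambda_j^4\le\frac14$, $t_0=\varrho^{-1/4}$, $\kappa=\E V^3$ and $\varphi(t)=\E e^{itV}$. The Cauchy-Schwarz inequality gives $\kappa^2\le32\varrho$. The fourth derivative of $x\mapsto\log(1-2ix)$ is bounded on $\R$, so
\[
\log\varphi(t)=-t^2/2+\kappa(it)^3/6+O(\varrho t^4).
\]
With $\varphi_0(t)=e^{-t^2/2}(1+\kappa(it)^3/6)$, it follows that $|\varphi-\varphi_0|(t)\le C\varrho(t^4+t^6)e^{-t^2/2}$ for $|t|\le t_0$.

The function $-t(\log|\varphi|)'(t)=\sum_j2\lambda_j^2t^2/(1+4\lambda_j^2t^2)$ increases on $(0,\infty)$. It is at least $t^2/5$ on $(0,t_0]$, because $|\lambda_j|t_0\le1$. Hence $|\varphi(t)|\le e^{-t_0^2/10}(t_0/|t|)^{2/5}$ for $|t|\ge t_0$. Altogether $\int_\R|\varphi-\varphi_0|(t)\,|t|^{-1}\dif t\le C\varrho$, and Fourier inversion gives the claim.
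\end{proof}

\section{Proof of Theorem \ref{main}}\label{s3}
From now on $H\ne\frac12$ and $T\ge1$. Constants may depend on $a,b,H,f$, and the estimates of this section are uniform in $\theta\in[a,b]$. The proof rests on three lemmas. The first holds in the general model \eqref{nonlin}.

Let $\mathbf P$ be the joint law of $(\theta,X)$ when $\theta$ is uniform on $[a,b]$, with expectation $\mathbf E$, and let $Z$ be independent of this pair. Let $\bar\theta_T$ be the point of $[a,b]$ nearest to $\check\theta_T$. Put
\[
\Sigma_T=\sqrt{T/J_T}\,|\Psi_T'(\bar\theta_T)|,\qquad
\Delta_T=\mathbf E|\bar\theta_T-\theta|+\mathbf E\big[1\wedge J_T^{-1/2}\big]+\mathbf P\big(\check\theta_T+J_T^{-1/2}Z\notin[a,b]\big).
\]

\begin{lem}\label{bayes}
For every statistic $S$ and every $x\ge0$,
\[
\pi_T(S,x)-C\Delta_T\le\mathbf E\,G(x/\Sigma_T)\le\pi_T(\theta_T^*,x)+C\Delta_T.
\]
\end{lem}
\begin{proof}
Fix the path. Let $Q$ be the normal law $N(\check\theta_T,1/J_T)$ and $\eta=Q(\R\setminus[a,b])$, so that $\mathbf E\eta$ is the last term of $\Delta_T$. By \eqref{lik}, the conditional law of $\theta$ given $X$ is $\Pi=Q(\,\cdot\mid[a,b])$. Thus $\pi_T(S,x)=\mathbf E\,\Pi(E_S)$, where
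\[
E_S=\{\vartheta\in[a,b]:\sqrt T\,|S-\Psi_T(\vartheta)|\le x\}.
\]
By \eqref{gT} and \eqref{gbound}, the ratio $r(\vartheta)=\Psi_T'(\vartheta)/\Psi_T'(\bar\theta_T)$ is positive, and
\begin{equation}\label{ratio}
|r(\vartheta)-1|\le C|\vartheta-\bar\theta_T|,\qquad\vartheta\in[a,b].
\end{equation}

Let $k=\mathbf 1_{E_S}\min(r,1)$. The monotone function $\Psi_T$ maps $E_S$ into an interval of length $2x/\sqrt T$. Hence
\[
\int k(\vartheta)\,\dif\vartheta\le\frac{2x}{\sqrt T\,|\Psi_T'(\bar\theta_T)|}=\frac{2x}{\Sigma_T\sqrt{J_T}}.
\]
Among functions with values in $[0,1]$ and a given Lebesgue integral, the $Q$-integral is largest for the indicator of an interval centred at $\check\theta_T$. So $\int k\,\dif Q\le G(x/\Sigma_T)$. Also $\int k\,\dif\Pi\le\int k\,\dif Q+\eta$ and $\mathbf 1_{E_S}\le k+|r-1|$. Therefore
\[
\Pi(E_S)\le G(x/\Sigma_T)+\eta+C\int|\vartheta-\bar\theta_T|\,\Pi(\dif\vartheta).
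\]
Taking expectations gives the first inequality.

For the second, suppose first that $\check\theta_T\in[a,b]$. If $\vartheta=\check\theta_T+J_T^{-1/2}\zeta$ lies in $[a,b]$, then \eqref{ratio} gives
\[
\sqrt T\,|\theta_T^*-\Psi_T(\vartheta)|\le\Sigma_T(|\zeta|+h\zeta^2),\qquad h=CJ_T^{-1/2}.
\]
Let $y\ge0$ solve $y+hy^2=x/\Sigma_T$. Then $\Pi(E_{\theta_T^*})\ge Q(E_{\theta_T^*})\ge G(y)-\eta$, while $G(x/\Sigma_T)-G(y)\le2hy^2\phi(y)\le h$. Thus
\[
G(x/\Sigma_T)\le\Pi(E_{\theta_T^*})+(1\wedge h)+2\eta.
\]
This also holds when $\check\theta_T\notin[a,b]$, because then $\eta\ge\frac12$. It remains to take expectations.
\end{proof}

In the rest of this section $f(x)=x$, and $\E$ is the expectation under $P_\theta$. Put
\[
\omega=\sqrt{\frac2{\theta T}},\qquad\xi=-\sqrt{\frac{2\theta}T}\,N_T,\qquad\eps=\frac{A_T}{\E A_T}-1,\qquad v=\E\eps^2.
\]

\begin{lem}\label{score}
There is a process $p$ such that $(q,p)$ is centred Gaussian with bounded variances on $(0,\infty)$, and
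\begin{equation}\label{J}
\frac{2\theta J_T}T=1-\omega\xi-\frac{q_T^2-p_T^2}T.
\end{equation}
The variable $\xi$ lies in the second chaos, and
\[
\E\xi^2=1+O(\omega^2),\qquad\E\xi^3=-3\omega+O(\omega^2),\qquad\norm{M_\xi}_{\mathrm{op}}=O(\omega).
\]
\end{lem}
\begin{proof}
Let $L$ be the Volterra operator with kernel $L(t,s)=\cosh(\nu\log(t/s))$, $s<t$. Since $|\nu|<\frac12$, we have $\int_0^tL(t,s)^2\dif s=Ct$. For integers $n\ge0$, direct integration and \eqref{Kinv} give
\[
Lt^n=\frac{n+1}{(n+1)^2-\nu^2}\,t^{n+1},\qquad Kt^n=\frac{d_H\,\Gamma(n+1-\nu)}{(n+1+\nu)\,n!}\,t^{n+1+\nu}.
\]
Hence $KLu=\int_0^\cdot Ku$ for polynomials $u$, and by density for all $u\in L^2[0,T]$. The stochastic Fubini theorem under $P_0$ and the injectivity of $K$ now give
\[
q_t=\int_0^t\cosh(\nu\log(t/s))\,\dif Y_s.
\]
For $H>\frac12$ this representation is due to Kleptsyna and Le Breton \cite{KLB}. Define $p_t$ by the same formula with $\sinh$ in place of $\cosh$.

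Under $P_\theta$ we have $(1+\theta L)q=\int_0^\cdot L(\cdot,s)\dif W_s$. The operator $1+\theta L$ is invertible, since $L$ is a Hilbert-Schmidt Volterra operator. So $q$ and $p$ lie in the first chaos and have locally bounded variances, and $\xi$ lies in the second chaos. It\^o's formula applied to $q_t^2-p_t^2=\int_0^ts^{-\nu}\dif Y_s\int_0^ts^\nu\dif Y_s$ yields
\[
q_T^2-p_T^2=T+2N_T-2\theta J_T,
\]
which is \eqref{J}.

For $t>0$ we have
\[
\dif q_t=\Big(-\theta q_t+\frac{\nu p_t}t\Big)\dif t+\dif W_t,\qquad\dif p_t=\frac{\nu q_t}t\,\dif t,
\]
and consequently
\[
\dif\Big(p_t+\frac{\nu q_t}{\theta t}\Big)=\frac{\nu(\nu p_t-q_t)}{\theta t^2}\,\dif t+\frac\nu{\theta t}\,\dif W_t.
\]
For $t\ge t_0\ge1$ let $m_t=\sup_{t_0\le s\le t}\norm{p_s}_2$. Variation of constants in the equation for $q$ gives $\norm{q_t}_2\le C(t_0)+Cm_t/t_0$, where $C$ does not depend on $t_0$. The last display then gives $m_t\le C(t_0)+Cm_t/t_0$ in the same sense. Taking $t_0$ large, we see that $\norm{p_t}_2$ and $\norm{q_t}_2$ are bounded. By \eqref{J}, $\E\xi^2=2\theta\E J_T/T=1+O(\omega^2)$.

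Let $U_t=\int_0^te^{-\theta(t-s)}\dif W_s$. The equation for $q$ now shows that $\norm{q_t-U_t}_2\le C/(1+t)$. Hence $\|N_T-\int_0^TU_t\dif W_t\|_2\le C$. So $M_\xi=M_0+M_1$, where $M_0$ has kernel $-\sqrt{\theta/(2T)}\,e^{-\theta|t-s|}$ on $[0,T]^2$ and $\norm{M_1}_{\mathrm{HS}}=O(\omega)$. Young's inequality gives $\norm{M_0}_{\mathrm{op}}\le\omega$, so $\norm{M_\xi}_{\mathrm{op}}=O(\omega)$. The inequality
\begin{equation}\label{trace}
|\tr(MM'M'')|\le\norm M_{\mathrm{op}}\norm{M'}_{\mathrm{HS}}\norm{M''}_{\mathrm{HS}}
\end{equation}
shows that $\tr M_\xi^3=\tr M_0^3+O(\omega^2)$. Finally,
\[
8\tr M_0^3=-48\Big(\frac\theta{2T}\Big)^{3/2}\int_0^T(T-r)\,re^{-2\theta r}\dif r=-3\omega+O(\omega^3).\qedhere
\]
\end{proof}

\begin{lem}\label{energy}
The variable $\eps$ lies in the second chaos, and
\[
\frac{g_T(\theta)}{\E A_T}=1+O(\omega^2),\quad\frac{g_T'(\theta)}{\E A_T}=-\frac{2H}\theta+O(\omega^2),\quad g_T''(\theta)=O(T),\quad\E[\xi\eps]=-2H\omega+O(\omega^3).
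\]
Moreover $v=2\gamma_H(\theta T)^{4H-4}+o(T^{-\beta})$.
\end{lem}
\begin{proof}
The first claim holds because $X$ lies in the first chaos. Taking expectations in Lemma~\ref{conv} gives $\frac12\E X_t^2+\theta\int_0^t\E X_s^2\dif s=\tau_t(\theta)$. The solution of this equation is
\[
\E X_t^2=H\int_0^tu^{2H-1}\big(e^{-\theta u}+e^{-\theta(2t-u)}\big)\dif u.
\]
Also $g_T(\theta)=H\int_0^T(T-u)u^{2H-1}e^{-\theta u}\dif u$. These formulas show that both $\E A_T$ and $g_T(\theta)$ equal $TH\Gamma(2H)\theta^{-2H}$ plus a remainder which is bounded together with its first two derivatives in $\theta$. This proves the claims on $g_T$.

By \eqref{lik}, $\dif P_{\theta+h}/\dif P_\theta=\exp(-hN_T-h^2J_T/2)$. Since $N_T$ has an exponential moment, we may differentiate at $h=0$ and get $\partial_\theta\E A_T=-\E[N_TA_T]$. Hence
\[
\E[\xi\eps]=\theta\omega\,\partial_\theta\log\E A_T=-2H\omega+O(\omega^3).
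\]

Write $X_t=\bar X_t-e^{-\theta t}\bar X_0$, where $\bar X$ is the stationary fOU process. Then $\|A_T-\int_0^T\bar X_t^2\dif t\|_2\le C$. By \cite[Theorem 2.3]{CKM}, the covariance of $\bar X$ satisfies $\rho(t)\sim H(2H-1)\theta^{-2}t^{2H-2}$ as $t\to\infty$. By scaling, this is uniform in $\theta\in[a,b]$. The variance of $\int_0^T\bar X_t^2\dif t$ is $4\int_0^T(T-t)\rho(t)^2\dif t$. It is $O(T\log T)$ if $H\le\frac34$, and it is equivalent to
\[
\frac{2H^2(2H-1)}{(4H-3)\theta^4}\,T^{4H-2}
\]
if $H>\frac34$. Dividing by $(\E A_T)^2$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) By \eqref{J}, $\norm{2\theta J_T/T-1}_2\le C/\sqrt T$. So the event $\{J_T<T/(4\theta)\}$ has probability at most $C/T$. Outside this event, $J_T^{-1/2}\le C/\sqrt T$ and $|\check\theta_T-\theta|\le C|\xi|/\sqrt T$. It follows that $\|\bar\theta_T-\theta\|_2\le C/\sqrt T$, and that
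\[
P_\theta\big(\check\theta_T+J_T^{-1/2}Z\notin[a,b]\big)\le\frac CT+\min\Big\{1,\frac C{T\min(\theta-a,\,b-\theta)^2}\Big\}.
\]
Integration in $\theta$ gives $\Delta_T\le C/\sqrt T$. Lemma~\ref{bayes} then yields $\pi_T(S,x)\le\pi_T(\theta_T^*,x)+C/\sqrt T$.

For the other bound in \eqref{lower}, write
\[
\frac{s(\theta)}{\Sigma_T}=\frac{A_T}{g_T(\theta)}\cdot\Big(\sqrt{\frac{2\theta J_T}T}\;\frac{g_T(\theta)}{g_T(\bar\theta_T)}\Big).
\]
The first factor is bounded in $L^2$ and has mean $1+O(1/T)$, by Lemma~\ref{energy}. The second is within $C/\sqrt T$ of $1$ in $L^2$, by \eqref{gbound} and the preceding estimates. Hence $\E[s(\theta)/\Sigma_T]\le1+C/\sqrt T$. The function $G$ is increasing and concave on $[0,\infty)$, with $G(0)=0$. Jensen's inequality therefore gives
\[
\E\,G\Big(\frac x{\Sigma_T}\Big)\le G\Big(\frac x{s(\theta)}\Big(1+\frac C{\sqrt T}\Big)\Big)\le G\Big(\frac x{s(\theta)}\Big)+\frac C{\sqrt T}.
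\]
Integrating in $\theta$ and using Lemma~\ref{bayes} again, we obtain \eqref{lower}.

(ii) Put $\ell=\log T$. Let $\Omega_T$ be the event on which $|\xi|$, $|\eps|/\sqrt v$ and $q_T^2+p_T^2$ are all at most $\ell^2$. Its complement has probability $O(e^{-c\ell^2})=o(1/T)$. On $\Omega_T$, \eqref{MLE} and \eqref{J} give
\[
\check\theta_T-\theta=\theta\omega\xi\big(1+\omega\xi+O(\omega^2\ell^4)\big).
\]
By \eqref{gT}, Taylor's formula and Lemma~\ref{energy} (applied on a slightly larger interval), we get on $\Omega_T$
\[
(1+\eps)D_T=\frac1{\theta\omega\,\E A_T}\int_\theta^{\check\theta_T}g_T(\vartheta)\dif\vartheta=\xi+(1-H)\omega\xi^2+O(\omega^2\ell^6).
\]

Let $|z|\le\ell$, and put $V_z=\xi-z\eps$ and $y_z=z-(1-H)\omega z^2$. Since $\xi-z=V_z-y_z+z\eps-(1-H)\omega z^2$, on $\Omega_T$ we have
\begin{align*}
(1+\eps)(D_T-z)&=V_z-y_z+(1-H)\omega(\xi+z)(\xi-z)+O(\omega^2\ell^6)\\
&=(V_z-y_z)\big(1+O(\omega\ell^2)\big)+O\big(\omega\sqrt v\,\ell^5+\omega^2\ell^6\big).
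\end{align*}
Put $e_T=\omega(\omega+\sqrt v)\ell^7$, which is $o(\omega)$. For large $T$ it follows that
\begin{equation}\label{sand}
P_\theta(V_z\le y_z-e_T)-\frac1T\le P_\theta(D_T\le z)\le P_\theta(V_z\le y_z+e_T)+\frac1T.
\end{equation}

The variable $V_z$ lies in the second chaos, with operator $M_\xi-zM_\eps$, and $\norm{M_\eps}_{\mathrm{HS}}^2=v/2$. Lemmas~\ref{score} and~\ref{energy} and inequality \eqref{trace} give
\begin{align*}
\E V_z^2&=1+4H\omega z+vz^2+O(\omega^2),\\
\E V_z^3&=-3\omega+O\big(\omega^2+\ell\omega\sqrt v+\ell^2\omega v+\ell^3v^{3/2}\big),\\
\tr M_{V_z}^4&\le8\big(\tr M_\xi^4+z^4\tr M_\eps^4\big)=O(\omega^2+\ell^4v^2).
\end{align*}
Since $\omega+v=O(T^{-\beta})$, all these $O$-terms are $o(T^{-\beta})$. For the same reason,
\[
\frac{y_z\pm e_T}{\norm{V_z}_2}=z-(1+H)\omega z^2-\frac v2z^3+o(T^{-\beta}).
\]
Apply Lemma~\ref{chaos} to $V_z/\norm{V_z}_2$. Uniformly in $|z|\le\ell$, both sides of \eqref{sand} equal
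\[
\Phi(z)+\phi(z)\Big[-(1+H)\omega z^2-\frac v2z^3+\frac\omega2(z^2-1)\Big]+o(T^{-\beta}).
\]
Since $\omega/2=(2\theta T)^{-1/2}$, Lemma~\ref{energy} turns this into \eqref{edge}. For $|z|>\ell$, \eqref{edge} follows from the cases $z=\pm\ell$ by monotonicity. Finally, the bracket in \eqref{edge} multiplied by $T^\beta$ converges coefficientwise to a nonzero polynomial. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $H=\frac12$, then $\Psi_T$ is constant and $\theta_T^*=\hat\theta_T$. If $H\ge\frac34$, then $r_T=o(\sqrt T)$ in \eqref{rates}, so $r_T(\theta_T^*-\hat\theta_T)\to0$ in probability by Theorem~\ref{main}(ii). The limit law of $r_T(\hat\theta_T-\theta)$ has no atom at $0$, and the first claim follows.

In the remaining cases $\sqrt T(\hat\theta_T-\theta)$ is tight. If $(S_T)$ reproduces $\hat\theta_T$ at $\theta$, then $P_\theta(\sqrt n\,|S_n-\hat\theta_n|\le x)\to1$ along the integers, for every rational $x>0$. The parameters $\theta\in[a,b]$ with the latter property form a Borel set. By Fatou's lemma and \eqref{lower}, its measure is at most $\int_a^bG(x/s(\theta))\dif\theta$ for each such $x$. Let $x\to0$, and recall that $a$ and $b$ are arbitrary.
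\end{proof}

\section{Proof of Theorem \ref{second}}\label{s4}
We return to the model \eqref{nonlin} and take $B$ two-sided. By \cite{GKN}, the equation has a stationary solution $\bar X$ with finite moments. It is a functional of the increments of $B$ which commutes with time shifts, so it is ergodic. Since $f'\ge c_1$,
\begin{equation}\label{contr}
|X_t-\bar X_t|\le e^{-\theta c_1t}|\bar X_0|.
\end{equation}

The convergence in the next lemma is proved in \cite{LNT} for $H>\frac12$ and in \cite{Ch} for $\frac14<H<\frac12$. For the model \eqref{nonlin}, the equation itself gives a short proof for all $H$.

\begin{lem}\label{info}
We have $0<\mathcal I(\theta)<\infty$, and $J_T/T\to\mathcal I(\theta)$ in probability.
\end{lem}
\begin{proof}
Put $u=f(X)$ and $\bar u=f(\bar X)$. These processes are bounded in $L^2$, as are $X$ and $\bar X$. From $\theta\int_s^tu=(B_t-B_s)-(X_t-X_s)$ we get
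\begin{equation}\label{incr}
\norm{u_t-u_{t-r}}_2\le C(1\wedge r^H),\qquad\Big\|\int_{t-r}^tu_s\dif s\Big\|_2\le C(r\wedge r^H),
\end{equation}
and the same bounds hold for $\bar u$. Let $w_t(r)=(1-r/t)^{-\nu}r^{-1-\nu}$. In \eqref{Kinv}, use the Marchaud form of the derivative if $\nu>0$, and integrate by parts if $\nu<0$. This gives
\[
d_Hq_t=\begin{cases}
\dfrac{\Gamma(1-\nu)}{\Gamma(1-2\nu)}\,t^{-\nu}u_t+\dfrac\nu{\Gamma(1-\nu)}\displaystyle\int_0^tw_t(r)(u_t-u_{t-r})\,\dif r,&\nu>0,\\[3mm]
\dfrac1{\Gamma(-\nu)}\displaystyle\int_0^t\big(-w_t'(r)\big)\int_{t-r}^tu_s\,\dif s\,\dif r,&\nu<0.
\end{cases}
\]
Define a stationary ergodic process $\bar q$ by
\[
d_H\bar q_t=\begin{cases}
\dfrac\nu{\Gamma(1-\nu)}\displaystyle\int_0^\infty r^{-1-\nu}(\bar u_t-\bar u_{t-r})\,\dif r,&\nu>0,\\[3mm]
\dfrac{1+\nu}{\Gamma(-\nu)}\displaystyle\int_0^\infty r^{-2-\nu}\int_{t-r}^t\bar u_s\,\dif s\,\dif r,&\nu<0.
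\end{cases}
\]
By \eqref{incr} and $H-\nu=\frac12$, these integrals converge absolutely in $L^2$.

In the formula for $q_t$, the range $r>t/2$ contributes $O(t^{-\nu})$ in $L^2$ if $\nu>0$. If $\nu<0$, then $w_t$ decreases to $0$, and this range contributes at most $Ct^Hw_t(t/2)=O(t^{-1/2})$. On $r\le t/2$ we have $w_t(r)\le Cr^{-1-\nu}$ and $|w_t'(r)|\le Cr^{-2-\nu}$. For fixed $r$, as $t\to\infty$, we have $w_t(r)\to r^{-1-\nu}$ and $-w_t'(r)\to(1+\nu)r^{-2-\nu}$. Hence $\sup_{t\ge1}\norm{q_t}_2<\infty$, and dominated convergence with \eqref{contr} and \eqref{incr} shows that $\norm{q_t-\bar q_t}_2\to0$. By the ergodic theorem, $J_T/T\to\E\bar q_0^2<\infty$ in probability.

It remains to identify the limit. The measure $\mu_\theta$ has no atom at $0$, by the second bound in \eqref{incr}. It is nonzero, because $f$ is injective and $\bar X$ is not constant. For $0<\alpha<1$,
\[
\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty r^{-1-\alpha}(1-e^{-i\lambda r})\,\dif r=(i\lambda)^\alpha.
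\]
Take $\alpha=\nu$ if $\nu>0$ and $\alpha=1+\nu$ if $\nu<0$. In both cases the spectral isometry $\bar u_t\mapsto e^{i\lambda t}$ sends $d_H\bar q_0$ to $(i\lambda)^\nu$. Hence $\E\bar q_0^2=\mathcal I(\theta)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{second}]
By \eqref{contr} and the ergodic theorem, the following limits hold in probability:
\[
\frac{A_T}T\to\E[f(\bar X_0)^2],\qquad
\frac{g_T(\theta)}T\to H\,\E\Big[f'(\bar X_0)\int_0^\infty r^{2H-2}\bar\Lambda_re^{-\theta\bar\Lambda_r}\dif r\Big].
\]
For the second limit, note that the inner integrand in \eqref{gT} is dominated by $Cr^{2H-1}e^{-\theta c_1r}$ with $r=t-s$. Both limits are finite and positive. With Lemma~\ref{info} this gives $0<s_f(\theta)<\infty$. By \eqref{gT} and \eqref{gbound},
\begin{equation}\label{slope}
|\Psi_T'(\vartheta_T)|\to s_f(\theta)\sqrt{\mathcal I(\theta)}\quad\text{in probability, whenever }\vartheta_T\to\theta\text{ in probability}.
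\end{equation}

Lemma~\ref{info}, \eqref{MLE} and the martingale central limit theorem show that $\sqrt T(\check\theta_T-\theta)$ converges in law to $Z/\sqrt{\mathcal I(\theta)}$. We have $\theta_T^*-\hat\theta_T=\Psi_T(\check\theta_T)-\Psi_T(\theta)$, and $\Psi_T'$ has the sign of $1-2H$. The mean value theorem and \eqref{slope} therefore give the limit law of $\sqrt T(\theta_T^*-\hat\theta_T)$. The limit of $\pi_T(\theta_T^*,x)$ follows by dominated convergence.

For each $\theta\in(a,b)$ we have $\check\theta_T\to\theta$, $J_T\to\infty$ and $\Sigma_T\to s_f(\theta)$ in $P_\theta$-probability. Dominated convergence gives
\[
\Delta_T\to0,\qquad\mathbf E\,G(x/\Sigma_T)\to\frac1{b-a}\int_a^bG\Big(\frac x{s_f(\theta)}\Big)\dif\theta.
\]
By Lemma~\ref{bayes}, $\pi_T(\theta_T^*,x)\le\sup_S\pi_T(S,x)\le\mathbf E\,G(x/\Sigma_T)+C\Delta_T$. Both ends have the same limit, which completes the proof.
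\end{proof}

\begin{thebibliography}{99}
\bibitem{ACM} C. Amorino, L. Coutin and N. Marie, Fixed-point estimation of the drift parameter in stochastic differential equations driven by rough multiplicative fractional noise, arXiv:2507.09787.
\bibitem{ANS} C. Amorino, I. Nourdin and R. Shevchenko, Fractional interacting particle system: drift parameter estimation via Malliavin calculus, arXiv:2502.06514.
\bibitem{CK} Y. Chen and N. Kuang, Berry-Ess\'een bound for the parameter estimation of fractional Ornstein-Uhlenbeck processes with the Hurst parameter $H\in(0,1/2)$, arXiv:1810.02177.
\bibitem{CKL} Y. Chen, N. Kuang and Y. Li, Berry-Ess\'een bound for the parameter estimation of fractional Ornstein-Uhlenbeck processes, arXiv:1806.01487.
\bibitem{CKM} P. Cheridito, H. Kawaguchi and M. Maejima, Fractional Ornstein-Uhlenbeck processes, \emph{Electron. J. Probab.} 8 (2003), no. 3.
\bibitem{CN} P. Cheridito and D. Nualart, Stochastic integral of divergence type with respect to fractional Brownian motion with Hurst parameter $H\in(0,\frac12)$, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 41 (2005), 1049--1081.
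\bibitem{Ch} K. Chiba, LAN property for stochastic differential equations driven by fractional Brownian motion of Hurst parameter $H\in(1/4,1/2)$, arXiv:1804.04108.
\bibitem{GKN} M. J. Garrido-Atienza, P. E. Kloeden and A. Neuenkirch, Discretization of stationary solutions of stochastic systems driven by fractional Brownian motion, \emph{Appl. Math. Optim.} 60 (2009), 151--172.
\bibitem{HN} Y. Hu and D. Nualart, Parameter estimation for fractional Ornstein-Uhlenbeck processes, \emph{Statist. Probab. Lett.} 80 (2010), 1030--1038.
\bibitem{HNZ} Y. Hu, D. Nualart and H. Zhou, Parameter estimation for fractional Ornstein-Uhlenbeck processes of general Hurst parameter, \emph{Stat. Inference Stoch. Process.} 22 (2019), 111--142.
\bibitem{HNZ2} Y. Hu, D. Nualart and H. Zhou, Drift parameter estimation for nonlinear stochastic differential equations driven by fractional Brownian motion, arXiv:1803.01032.
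\bibitem{KLB} M. L. Kleptsyna and A. Le Breton, Statistical analysis of the fractional Ornstein-Uhlenbeck type process, \emph{Stat. Inference Stoch. Process.} 5 (2002), 229--248.
\bibitem{LNT} Y. Liu, E. Nualart and S. Tindel, LAN property for stochastic differential equations with additive fractional noise and continuous time observation, \emph{Stochastic Process. Appl.} 129 (2019), 2880--2902.
\bibitem{Ma} N. Marie, On a computable Skorokhod's integral based estimator of the drift parameter in fractional SDE, arXiv:2301.05341.
\bibitem{NP} I. Nourdin and G. Peccati, \emph{Normal Approximations with Malliavin Calculus}, Cambridge University Press, 2012.
\bibitem{Nu} D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.
\bibitem{TV} C. A. Tudor and F. G. Viens, Statistical aspects of the fractional stochastic calculus, \emph{Ann. Statist.} 35 (2007), 1183--1212.
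\bibitem{TY} C. A. Tudor and N. Yoshida, Asymptotic expansion of the drift estimator for the fractional Ornstein-Uhlenbeck process, arXiv:2403.00967.
\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.
\end{thebibliography}
\end{document}
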